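\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\KL}{KL}

\title[Noise tolerance of tree structured models]{Percolation and the Noise Tolerance of Tree Structured Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that each of the $d$ variables of a Gaussian or Ising tree model is observed through its own unknown noisy channel. Casanellas, Garrote-L\'opez and Zwiernik treated such data as a latent tree model, and in their simulations the effect of noise varied greatly with the shape of the tree. We determine how shape and noise together govern the sample size needed to recover most of the edges, for all trees with bounded degrees and edge correlations bounded away from $0$ and $\pm1$. Up to constants and an additive term that does not grow with $d$, it is $\log d$ divided by a percolation probability in the latent tree. This reveals a phase transition. If all edges have correlation $\tau$, degrees are at most $b+1$ and the noise is uniform, then shape is irrelevant when $b\tau^4<1$. When $b\tau^4>1$ it changes the exponent with which the sample size depends on the noise, and we compute the best exponent.
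\end{abstract}

\maketitle

\section{Introduction}

A graphical model on a tree $T^*$ with $d$ vertices remains almost identifiable when its variables are corrupted independently. The noisy distribution determines a class $[T^*]$ of trees that differ only by exchanging leaves with their neighbours \cite{KHC,KSC}. Casanellas, Garrote-L\'opez and Zwiernik \cite{CGZ} explained this by attaching each noisy variable to its source as a new leaf. This gives a latent tree $T^e$, in which the noise level is the length $\ell$ of a terminal edge. They also plotted the proportion of wrongly recovered edges against $\ell$ for several trees, and obtained very different curves.

These experiments concern one algorithm and small trees, but they suggest a question about the models themselves. \emph{If the goal is to recover most of the edges, how does the shape of $T^*$ determine the amount of noise that can be tolerated?}

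The bounds known to us concern exact recovery and take the worst case over shapes. For Ising models with equal noise, the Chow--Liu algorithm succeeds with $O(e^{2\ell}\log d)$ observations \cite{NKS}. For unequal noise, \cite{TYT} gives a lower bound of order $e^{\ell}\log d$ and an upper bound of order $e^{3\ell}\log d$; see \cite{KBSC} for larger alphabets. In several noiseless classes, approximate recovery is essentially as hard as exact recovery \cite{SC}.

Our answer is given by percolation on $T^e$. Keep each edge with probability equal to its squared correlation, and let $\pi_v$ be the probability that the noisy copy of $v$ stays connected to another noisy copy. Our first main result, Theorem~\ref{th:lower}, says that with $n$ observations any estimator misplaces almost all vertices for which $n\pi_v\ll\log d$, even if it knows the model up to labelling. The second, Theorem~\ref{th:upper}, gives an estimator that recovers almost all edges once $n\pi_v\gg\log d$ for most $v$, at the price of an additional sample whose size does not depend on $d$. Both results are non-asymptotic, the noise may differ from vertex to vertex, and the constants do not depend on the noise.

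In Theorem~\ref{th:phase} we specialize to edge correlation $\tau$, degrees at most $b+1$ and equal noise. If $b\tau^4<1$, every tree needs of order $e^{2\ell}\log d$ observations. If $b\tau^4>1$, a chain still does, but a large complete $b$-ary tree needs only of order
\[
e^{\gamma\ell}\log d,\qquad \gamma=\frac{\log b}{\log (b\tau^2)}\in(1,2),
\]
and no tree needs fewer. Exact recovery of the same tree has exponent $2$ for every $\tau$. The threshold $b\tau^4=1$ differs from the Kesten--Stigum threshold $b\tau^2=1$, which governs reconstruction of the root \cite{EKPS,JM} and of deep phylogenies \cite{Mos,MRS}. In percolation theory it is known as the point at which the expected cluster size on the canopy tree diverges \cite{BPT}.

Section~\ref{sec:problem} fixes the model and the loss. Section~\ref{sec:perc} relates $\pi_v$ to prediction, using classical inequalities. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:shape} derives the phase transition.

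\section{Problem formulation}\label{sec:problem}

\subsection{Noisy tree models}

Let $T^*$ be a tree on $V=\{1,\ldots,d\}$, $d\geq3$, and form $T^e$ by attaching a new leaf $i^e$ to each $i\in V$. Every node $u$ of $T^e$ carries a variable $Z_u$ with mean zero and variance one, and every edge carries a correlation $\tau_{uv}$ with $0<|\tau_{uv}|<1$. Direct the edges away from any root. We consider two models.
\begin{enumerate}
\item[(G)] The root is standard normal and $Z_v=\tau_{uv}Z_u+(1-\tau_{uv}^2)^{1/2}\xi_v$ for each edge $u\to v$, with independent standard normal $\xi_v$.
\item[(I)] The root is uniform on $\{-1,1\}$ and $Z_v=\zeta_vZ_u$, with independent signs $\zeta_v$ of mean $\tau_{uv}$.
\end{enumerate}
Neither distribution depends on the root. The variables $X_i=Z_i$ are hidden, and we observe $n$ independent copies of the vector $Y$ with entries $Y_i=Z_{i^e}$.

Correlations multiply along paths, so the lengths $d_{uv}=-\log\corr(Z_u,Z_v)^2$ add. We write $\theta_i=\tau_{ii^e}$ and $\ell_i=-\log\theta_i^2$. In model (I), $\theta_i$ is one minus twice the probability of a flip. Our assumptions are:
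\begin{enumerate}
\item[(B1)] All degrees in $T^*$ are at most $\Delta$.
\item[(B2)] $0<f\leq d_{uv}\leq g$ for every edge $uv$ of $T^*$.
\item[(B3)] $\ell_i\leq \ell$ for every $i\in V$.
\end{enumerate}
The first two hold throughout. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $\Delta,f,g$ and may change from line to line.

\subsection{Approximate recovery}

Let $m(i)=i$ if $i$ is an inner node of $T^*$, and let $m(i)$ be the neighbour of $i$ if $i$ is a leaf. Call the fibres of $m$ \emph{families}. The class $[T^*]$ consists of the trees obtained by permuting labels within families \cite[Proposition~4.3]{CGZ}. For a tree $\hat T$ on $V$ we use the loss
\[
\err(\hat T)\;=\;\frac1d\min_{S\in[T^*]}|E(S)\setminus E(\hat T)|.
\]
Two distinct vertices are \emph{close} if they are at most three edges apart in $T^*$. Every edge of every $S\in[T^*]$ joins close vertices, and each vertex is close to at most $C$ others.

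\section{Link to percolation}\label{sec:perc}

\subsection{Visibility}

Declare each edge $uv$ of $T^e$ \emph{open} with probability $\tau_{uv}^2$, independently of the others.

\begin{defn}
The \emph{visibility} $\pi_v$ of $v\in V$ is the probability that an open path joins $v^e$ to another leaf of $T^e$. We write
\[
F(\delta)\;=\;\tfrac1d\,|\{v\in V:\pi_v<\delta\}|.
\]
\end{defn}

\begin{ex}\label{ex:chain}
If $T^*$ is a chain and all $\ell_i=\ell$, then
\[
e^{-2\ell-g}\;\leq\;\pi_v\;\leq\; 2e^{-2\ell}\sum_{k\geq1}e^{-fk}.
\]
If instead, in any tree, $v$ has a neighbour $u$ with $\ell_u\leq1$, then $\pi_v$ is of order $e^{-\ell_v}$.
\end{ex}

\subsection{Visibility and prediction}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. For $A\subseteq V$, let $\Pi_A$ be the orthogonal projection onto the linear span of $\{Y_j:j\in A\}$.

The next proposition is known. Its first inequality is Lyons' comparison of percolation and conductance \cite{Lyo}, which we prove using the bound of Marchal \cite{Mar}; see \cite{EKPS} for the link to linear estimators. The last is a case of the information--percolation bounds of \cite{AB,PW}.

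\begin{prop}\label{prop:perc}
Let $A\subseteq V$, let $o$ be a node of $T^e$ outside $\{j^e:j\in A\}$, and let $p$ be the probability that an open path joins $o$ to this set. Then
\[
p/2\;\leq\;\|\Pi_AZ_o\|^2\;\leq\;\|\E[Z_o|Y_A]\|^2\;\leq\;p.
\]
\end{prop}

\begin{proof}
The middle inequality is clear. Root $T^e$ at $o$. For a node $u$, use only the leaves $j^e$, $j\in A$, that lie below $u$, and let $p_u$, $\kappa_u$, $\eta_u$ be the connection probability, the variance of the linear predictor of $Z_u$, and the variance of its conditional mean. At a childless node these are all $1$ or all $0$. Otherwise, with $w$ running over the children of $u$ and $x_w=\tau_{uw}^2\kappa_w$,
\begin{equation}\label{eq:rec}
1-p_u=\prod_w(1-\tau_{uw}^2p_w),\qquad \frac{\kappa_u}{1-\kappa_u}=\sum_w\frac{x_w}{1-x_w}.
\end{equation}
The second identity involves only covariances, and in model (G) it is the rule for adding posterior precisions.

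The function $\phi(x)=1-\exp(-2x/(1-x))$, with $\phi(1)=1$, is concave on $[0,1]$, and $\phi(0)=0$, $\phi'(0)=2$. If $p_w\leq\phi(\kappa_w)$ for all children, then $\tau_{uw}^2p_w\leq\phi(x_w)$, and \eqref{eq:rec} gives $p_u\leq\phi(\kappa_u)$. By induction, $p\leq2\kappa_o$.

For the last inequality it is enough to show that
\begin{equation}\label{eq:eta}
1-\eta_u\;\geq\;\prod_w(1-\tau_{uw}^2\eta_w).
\end{equation}
In model (G) we have $\eta=\kappa$, and \eqref{eq:eta} follows from \eqref{eq:rec}. In model (I), let $m_1,m_2$ be the conditional means of $Z_u$ given two sets of observations that are independent given $Z_u$. Their joint law has density $1+m_1m_2$ with respect to the product of the marginals, and the conditional mean given both is $m=(m_1+m_2)/(1+m_1m_2)$. Writing $\E_\otimes$ for expectation under the product,
\[
\E(1-m^2)=\E_\otimes\frac{(1-m_1^2)(1-m_2^2)}{1+m_1m_2}\geq(1-\E m_1^2)(1-\E m_2^2).
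\]
Here we used $1/(1+x)\geq1-x$ and the symmetry of the law of $m_1$. The observations below a single child $w$ give a conditional mean of variance $\tau_{uw}^2\eta_w$. Adding the children one at a time proves \eqref{eq:eta}.
\end{proof}

\begin{cor}\label{cor:info}
Let $h_v=\Pi_{V\setminus v}Y_v$. Then $\|h_v\|^2\geq\pi_v/2$, and the mutual information satisfies $I(Y_v;Y_{V\setminus v})\leq C\pi_v$.
\end{cor}

\begin{proof}
Take $o=v^e$ and put $\eta=\|\E[Y_v|Y_{V\setminus v}]\|^2\leq\pi_v$. In model (I) the information is at most $\eta$, because relative entropy is bounded by the $\chi^2$-divergence. In model (G) it equals $-\frac12\log(1-\eta)$, and $1-\pi_v\geq(1-e^{-f})^\Delta$.
\end{proof}

\section{Vertices that cannot be located}\label{sec:lower}

Fix a model and relabel its vertices by a uniformly random permutation $\sigma$, so that the observations of $Y_v$ appear under the label $\sigma(v)$. The estimator may know everything except $\sigma$. We even allow it to return a graph $\hat G$ that is much larger than a tree. Say that $v$ is \emph{located} if $\sigma(u)\sigma(v)$ is an edge of $\hat G$ for some $u$ close to $v$.

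\begin{prop}\label{prop:locate}
If $\hat G$ always has at most $d^{3/2}$ edges, then for every $A\subseteq V$ the expected number of located vertices in $A$ is at most
\[
\frac{Cn}{\log d}\sum_{v\in A}\pi_v+Cd^{7/8}.
\]
\end{prop}

\begin{proof}
Split $A$ into at most $C$ sets that contain no close pair and treat each separately. So assume that $A$ has no close pair. We may also assume $a=|A|\geq d^{7/8}$. Condition on the values of $\sigma$ outside $A$.

Let $\P$ be the joint law of $\sigma$ and the sample. Let $\Q$ be the law obtained when each $Y_v$, $v\in A$, is replaced by a copy independent of everything else. The chain rule and Corollary~\ref{cor:info} give
\[
\KL(\P\|\Q)\;\leq\; n\sum_{v\in A}I(Y_v;Y_{V\setminus v})\;\leq\; Cn\sum_{v\in A}\pi_v .
\]
For $v\in A$, let $\Lambda_v$ be the set of $\hat G$-neighbours of the labels $\sigma(u)$ with $u$ close to $v$. Then $v$ is located exactly when $\sigma(v)\in\Lambda_v$, and $\sum_v|\Lambda_v|\leq Cd^{3/2}$.

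All $Y_v$ have the same law, so under $\Q$ the labelled data, and hence the sets $\Lambda_v$, are independent of $\sigma|_A$. Given these sets, the $\Q$-probability that $s$ specified vertices are all located is at most
\[
\frac{\prod|\Lambda_v|}{a(a-1)\cdots(a-s+1)}\;\leq\;\prod\frac{e|\Lambda_v|}{a},
\]
where the products run over those vertices. Let $J$ be the number of located vertices in $A$ and let $z=d^{1/4}$. Expanding $(1+z)^J$ over subsets of $A$ gives
\[
\E_\Q(1+z)^J\;\leq\;\exp(Czd^{3/2}/a)\;\leq\;\exp(Cd^{7/8}).
\]
We conclude with the variational inequality
\[
\log(1+z)\,\E_\P J\;\leq\;\KL(\P\|\Q)+\log\E_\Q(1+z)^J.\qedhere
\]
\end{proof}

\begin{thm}\label{th:lower}
For every model, every estimator $\hat T$ and every $\delta>0$, under a uniformly random labelling
\[
\E\err(\hat T)\;\geq\;F(\delta)\Big(1-\frac{Cn\delta}{\log d}\Big)-Cd^{-1/8}.
\]
\end{thm}

\begin{proof}
Take $\hat G=\hat T$. If $k$ vertices are not located, they meet at least $k-1$ edges of any tree in the true class, and $\hat T$ contains none of these edges. Now apply Proposition~\ref{prop:locate} to $A=\{v:\pi_v<\delta\}$.
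\end{proof}

\section{Learning $[T^*]$ when most vertices are visible}\label{sec:upper}

Under equal noise, two observed variables share information at most $Ce^{-2\ell}$. To profit from a larger visibility we must compare $Y_v$ with a combination of many other variables, which has to be found before we know where any of them lies. We therefore learn all the predictors $h_v$ at once, then use them to shortlist pairs, and only then estimate distances. The three steps use independent samples.

We first pass every $Y_i$ through one more channel with correlation $2^{-1/2}$. This adds $\log 2$ to $\ell$ and divides each $\pi_v$ by at most $4$, so it affects only the constants in the results below. Thus in this section $\theta_i^2\leq\frac12$. The covariance matrix $\Sigma$ of $Y$ and its inverse $K$ then satisfy
\begin{equation}\label{eq:floor}
\Sigma\succeq\tfrac12I,\qquad 0\prec K\preceq2I.
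\end{equation}
A bar denotes a sample mean. Norms and correlations of estimated linear forms refer to a fresh copy of $Y$.

\subsection{Quadratic forms}

\begin{prop}\label{prop:quad}
Let $Q=Y^THY$ for a matrix $H$, and let $1\leq s\leq n$. With probability at least $1-2e^{-s}$,
\[
|\overline Q-\E Q|\;\leq\; C\,\|\Sigma^{1/2}H\Sigma^{1/2}\|_F\sqrt{s/n}.
\]
\end{prop}

\begin{proof}
Order the nodes of $T^e$ so that parents precede children. Let $\xi$ consist of the root variable and the innovations $\xi_v=(Z_v-\tau_{uv}Z_u)/(1-\tau_{uv}^2)^{1/2}$. Given its predecessors, each $\xi_v$ has mean zero and variance one. We have $Y=A\xi$ with $AA^T=\Sigma$. Hence $Q=\xi^TM\xi$ for a symmetric $M$ with $\|M\|_F\leq\|\Sigma^{1/2}H\Sigma^{1/2}\|_F$.

By Bernstein's inequality for subexponential variables \cite{Ver}, it suffices to prove $\|Q-\E Q\|_{L^r}\leq Cr\|M\|_F$ for $r\geq2$. In model (G) this is the Hanson--Wright inequality \cite{Ver}. In model (I) we have $|\xi_v|\leq C$, and $Q-\E Q$ is the sum of the martingale differences
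\[
D_v=M_{vv}(\xi_v^2-1)+2\xi_v\sum_{u<v}M_{uv}\xi_u .
\]
Rio's inequality \cite{Rio} states that $\|\sum D_v\|_{L^r}^2\leq(r-1)\sum\|D_v\|_{L^r}^2$ for any martingale differences. Applied to the inner sum, it gives $\|D_v\|_{L^r}^2\leq Cr\sum_{u\leq v}M_{uv}^2$. Applied to the outer sum, it gives the claim.
\end{proof}

\subsection{Learning the predictors}

We fit small tree models to blocks of variables using the score matching loss of Hyv\"arinen \cite{Hyv}. Cutting $T^*$ into blocks of size $N$ costs $O(d/N)$ in this loss, and choosing the blocks from data costs $O(d\log d/n)$. The two costs balance at $n=N\log d$.

\begin{prop}\label{prop:pred}
Let $2\leq N\leq d$. From $CN\log d$ observations one can construct, for each $v$, a set $B(v)\ni v$ of size at most $N$ and a linear form $\hat h_v$ in $\{Y_j:j\in B(v)\setminus v\}$ such that
\[
\E\Big[\mathbf 1_\Omega\sum_{v\in V}\|\hat h_v-K_{vv}h_v\|^2\Big]\;\leq\;\frac{Cd}{N}
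\]
for an event $\Omega$ of probability at least $1-1/d$.
\end{prop}

\begin{proof}
A \emph{tile} is a pair $t=(B,M)$, where $B\subseteq V$, $1\leq|B|\leq N$, and $M$ is the inverse covariance matrix of a noisy tree model on $B$. We require the edge correlations of this model to lie in $N^{-3}\mathbb Z\cap(-1,1)$, zero being allowed, and its noise correlations to satisfy $\theta_i^2\leq\frac12$. Since $N\leq d$, there are at most $d^{Ck}$ tiles with $|B|=k$.

Put $U=MY_B$ and $L_t=\sum_{v\in B}(U_v^2-2M_{vv})$. Let $\hat x$ solve the linear program
\[
\text{minimize }\sum_tx_t\overline{L_t}\quad\text{subject to}\quad x\geq0,\quad\sum_{t:\,v\in B_t}x_t=1\text{ for all }v\in V.
\]
For each $v$, draw a tile $(B,M)$ containing $v$ with probabilities $\hat x_t$, and set $B(v)=B$ and $\hat h_v=M_{vv}Y_v-U_v$.

\emph{Estimation error.} Let $W=KY$, so that $\langle W_v,Y_j\rangle=\mathbf 1_{v=j}$ and $\|W_v\|^2=K_{vv}$. For a tile $t$ and $v\in B$, put $D_v=U_v-W_v$. Then $\langle D_v,W_v\rangle=M_{vv}-K_{vv}$. Hence
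\begin{align*}
Q_t&:=L_t-\sum_{v\in B}(W_v^2-2K_{vv})\\
&\phantom{:}=\sum_{v\in B}D_v^2+2\sum_{v\in B}\big(D_vW_v-\langle D_v,W_v\rangle\big)
\end{align*}
has mean $R_t:=\sum_{v\in B}\|D_v\|^2$. Write $D=\Gamma Y$ and $W_B=PKY$, where $P$ selects the coordinates in $B$. Up to an additive constant, $Q_t$ is the quadratic form with matrix $H=\Gamma^T\Gamma+2\Gamma^TPK$. Since $\|\Gamma\Sigma^{1/2}\|_F^2=R_t$, \eqref{eq:floor} gives
\[
\|\Sigma^{1/2}H\Sigma^{1/2}\|_F\;\leq\; R_t+2\sqrt{2R_t}.
\]
Apply Proposition~\ref{prop:quad} with $s$ a large multiple of $|B|\log d$, and take a union bound over tiles. If the sample size is a sufficiently large multiple of $N\log d$, then on an event $\Omega$ of probability at least $1-1/d$ all tiles satisfy
\[
|\overline{Q_t}-R_t|\;\leq\;\tfrac14\big(R_t+\sqrt{R_t}\big)\sqrt{|B_t|/N}\;\leq\;\tfrac12R_t+|B_t|/N .
\]
For feasible $x$ we have $\sum_tx_t|B_t|=d$, and $\sum_tx_t(\overline{L_t}-\overline{Q_t})$ does not depend on $x$. So $\hat x$ also minimizes $\sum_tx_t\overline{Q_t}$. It follows that on $\Omega$, for every feasible $x$,
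\begin{equation}\label{eq:oracle}
\sum_t\hat x_tR_t\;\leq\;3\sum_tx_tR_t+4d/N .
\end{equation}

\emph{Approximation error.} We can split $T^*$ into subtrees with at most $N$ vertices by deleting $k\leq\Delta d/N$ edges. Indeed, root the tree and take a lowest vertex whose subtree has more than $N$ vertices. One of its child subtrees has between $N/\Delta$ and $N$ vertices. Cut it off and repeat.

Turn each piece $B$ into a tile $t=(B,M)$ by rounding its true parameters towards zero. The entries of $\Sigma_B$, the covariance matrix of $Y_B$, move by at most $(N+1)N^{-3}$. Both $M$ and $\Sigma_B^{-1}$ have operator norm at most $2$, so $\|M-\Sigma_B^{-1}\|_F\leq8/N$. As $\Sigma_B\preceq NI$,
\begin{align*}
R_t&=\|(M-\Sigma_B^{-1})\Sigma_B^{1/2}\|_F^2+\sum_{v\in B}K_{vv}-\tr\Sigma_B^{-1}\\
&\leq32+\sum_{v\in B}K_{vv}-\tr\Sigma_B^{-1}.
\end{align*}
Let $\Sigma_0$ be the block diagonal matrix with blocks $\Sigma_B$. It arises from $\Sigma$ by setting $k$ edge correlations to zero, and each such change has rank at most two. Thus $K-\Sigma_0^{-1}$ has rank at most $2k$. Its eigenvalues lie in $[-2,2]$, so its trace is at most $4k$. These $k+1$ tiles therefore give a feasible $x$ with
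\[
\sum_tx_tR_t\;\leq\;32(k+1)+4k\;\leq\; Cd/N.
\]

\emph{Conclusion.} We have $W_v=K_{vv}(Y_v-h_v)$ and $|M_{vv}-K_{vv}|\leq\sqrt2\|D_v\|$. So for the tile drawn for $v$,
\[
\|\hat h_v-K_{vv}h_v\|=\|(M_{vv}-K_{vv})Y_v-D_v\|\leq3\|D_v\|.
\]
Averaged over the draws, $\sum_v\|D_v\|^2$ equals $\sum_t\hat x_tR_t$, and \eqref{eq:oracle} completes the proof.
\end{proof}

\subsection{Shortlisting the close pairs}

The next result is a converse to Proposition~\ref{prop:locate}. It needs no bound on the noise.

\begin{thm}\label{th:screen}
For every integer $N\geq2$ one can construct from $CN\log d$ observations a graph $G$ on $V$, with degrees at most $N^C$, such that for all $\delta\in(0,1]$ the expected number of close pairs missing from $G$ is at most
\[
Cd\Big(F(\delta)+\frac1{N\delta}\Big).
\]
\end{thm}

\begin{proof}
If $N>d$, take the complete graph. Otherwise put $\lambda=e^{-2g}$ and $\beta=\lambda^2/(24\sqrt N)$, and apply Proposition~\ref{prop:pred}. By Proposition~\ref{prop:quad}, a second sample of size $CN\log d$ estimates all the numbers $\corr(Y_v,Y_u)$ and $\corr(Y_v,\hat h_u)$ to within $\beta/2$, with probability at least $1-1/d$. Here a correlation with the zero form is taken to be zero.

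Let the list $\Lambda_u$ consist of $B(u)$ and all $v$ for which one of these two estimates has modulus at least $\beta$. Join $u$ and $v$ in $G$ if each is on the list of the other. We analyse $G$ on the event that all the estimates are within $\beta/2$. The complement adds at most $C$ to the expected number of missing pairs.

\emph{The lists are short.} By \eqref{eq:floor}, the squares of the coefficients of $\hat h_u$ sum to at most $2\|\hat h_u\|^2$. So if $v$ is $k\geq1$ edges away from $B(u)$, both squared correlations are at most $2Ne^{-fk}$. For $v\in\Lambda_u$ this forces $k\leq C\log N$, and hence $|\Lambda_u|\leq N^C$. We discard any list that exceeds this bound, so that the degree bound holds always.

\emph{Few pairs are missed.} We may assume $\delta\geq1/N$, since otherwise the claim is trivial. Call $v$ \emph{accurate} if
\[
\pi_v\geq\delta\qquad\text{and}\qquad\|\hat h_v-K_{vv}h_v\|\leq\tfrac12\lambda^2\|h_v\|.
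\]
By Corollary~\ref{cor:info}, Proposition~\ref{prop:pred} and Markov's inequality, the expected number of other vertices is at most $dF(\delta)+Cd/(N\delta)$. It remains to show that $v\in\Lambda_u$ whenever $u,v$ are close and accurate. We may assume $v\notin B(u)$.

Change the signs of variables so that all edge correlations are positive. Let $A=V\setminus u$. The coefficients of $\Pi_AX_u$ and $\Pi_AX_v$ are then nonnegative. Indeed, the inverse covariance matrix $J$ of $Z$ has nonpositive off-diagonal entries. If $O$ denotes the nodes other than the $j^e$ with $j\in A$, then $J_{OO}^{-1}$ is entrywise nonnegative, and the coefficients are entries of $-J_{OO}^{-1}J_{OA}$.

The triangle inequality for lengths gives $\langle X_v,Y_j\rangle\geq\lambda\langle X_u,Y_j\rangle$ for all $j$, and the same with $u,v$ exchanged. With $a=\|\Pi_AX_u\|$ we obtain
\[
\langle X_v,\Pi_AX_u\rangle\geq\lambda a^2,\qquad
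\lambda\|\Pi_AX_v\|^2\leq\langle X_u,\Pi_AX_v\rangle\leq a\|\Pi_AX_v\|.
\]
In particular $\|\Pi_AX_v\|\leq a/\lambda$. Now $h_u=\theta_u\Pi_AX_u$, the form $\hat h_u$ lies in the span of $Y_A$, and $1\leq K_{uu}\leq2$. Therefore
\[
\langle X_v,\hat h_u\rangle\;\geq\;\lambda a\|h_u\|-\frac a\lambda\cdot\frac{\lambda^2}2\|h_u\|\;=\;\frac{\lambda a}2\|h_u\|,
\]
while $\|\hat h_u\|\leq3\|h_u\|$. Since $\hat h_u$ does not involve $Y_v$, we get $\corr(Y_v,\hat h_u)\geq\lambda\theta_va/6$. Also $\corr(Y_v,Y_u)\geq\lambda\theta_u\theta_v$.

An open path from $v^e$ to another leaf ends at $u^e$ or at some $j^e$ with $j\in A\setminus v$. So Proposition~\ref{prop:perc} gives
\[
\delta\;\leq\;\pi_v\;\leq\;\theta_v^2\theta_u^2+2\theta_v^2a^2/\lambda^2 .
\]
One of the two terms is at least $\delta/2$. Hence one of the two correlations is at least $\lambda^2\sqrt\delta/12\geq2\beta$, and $v\in\Lambda_u$.
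\end{proof}

\subsection{From the shortlist to a tree}

Only $N^C$ distances per vertex remain to be estimated, so $\log d$ can now be replaced by $\log N$. The one difficulty is to keep the occasional error from spreading.

\begin{prop}\label{prop:tree}
Assume (B3). Let $G$ be a fixed graph on $V$ with degrees at most $L$, where $L\geq2$, that misses $k$ close pairs. From $G$ and $Ce^{2\ell}\log L$ observations one can construct a tree $\hat T$ with $\E\err(\hat T)\leq C(k/d+1/L)$.
\end{prop}

\begin{proof}
Put $\bar d_{ij}=-\log\Sigma_{ij}^2$, $s_i=\ell_i+d_{i\,m(i)}$ and $\mu_{ij}=d_{m(i)m(j)}$, so that $\bar d_{ij}=s_i+s_j+\mu_{ij}$. For distinct $i,j,j'$, the number $\frac12(\bar d_{ij}+\bar d_{ij'}-\bar d_{jj'})$ is the distance in $T^e$ from $i^e$ to the median of the three leaves. It is at least $s_i$, with equality if the triple consists of $m(i)$ and two of its neighbours.

\emph{Estimating $\mu$.} Close pairs have $|\Sigma_{ij}|\geq r:=e^{-\ell-2g}$. Let $G'$ consist of the edges of $G$ with $|\overline{Y_iY_j}|\geq r/2$, and on these put $\hat d_{ij}=-2\log|\overline{Y_iY_j}|$. Call an edge of $G$ \emph{faulty} if $|\overline{Y_iY_j}-\Sigma_{ij}|>cr$. We choose $c\leq\frac12$ so small that $|\hat d_{ij}-\bar d_{ij}|\leq f/40$ on the non-faulty edges of $G'$. By Proposition~\ref{prop:quad}, each edge is faulty with probability at most $L^{-3}$.

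Let $\hat s_i$ be the minimum of $\frac12(\hat d_{ij}+\hat d_{ij'}-\hat d_{jj'})$ over the triangles of $G'$ at $i$, or zero if there are none. On $G'$ put $\hat\mu_{ij}=\hat d_{ij}-\hat s_i-\hat s_j$.

Call $i$ \emph{bad} if its closed $G$-neighbourhood contains a faulty edge, or if a missing close pair has an end within two edges of $i$ in $T^*$. Otherwise call it \emph{good}. The number $\nu$ of bad vertices satisfies $\E\nu\leq d/L+Ck$. If $i$ is good, then $G'$ contains all close pairs at $i$, and $|\hat s_i-s_i|\leq3f/80$. So $|\hat\mu_{ij}-\mu_{ij}|\leq f/10$ on the edges of $G'$ with two good ends.

\emph{The estimator.} Let $H$ consist of the edges of $G'$ with $\hat\mu_{ij}\leq g+f$. By (B1) and (B2), a good vertex has at most $D$ good neighbours in $H$, for a constant $D$. As long as some vertex has degree above $D$, select it and $D+1$ of its neighbours, and delete all edges of $H$ at the selected vertices. Each round selects a new bad vertex, so at most $(D+2)\nu$ vertices are selected. From now on $H$ is the remaining graph.

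Set $z_i=f/4$ if $i$ has an $H$-neighbour $j<i$ with $\hat\mu_{ij}<f/2$, and $z_i=0$ otherwise. Give the edges of $H$ the weights $\hat\mu_{ij}+z_i+z_j$ and all other pairs infinite weight. Let $\hat T$ be the minimum weight spanning tree, with ties broken by a fixed order.

\emph{Analysis.} Let $S\in[T^*]$ be the tree in which the smallest label of each family is the inner node. Give its terminal edges length $f/4$ and its other edges the lengths $\mu_{ij}$. Let $V_0$ consist of the bad vertices, the selected vertices, and all vertices that share a family or an edge of $H$ with one of these. Then $|V_0|\leq C\nu$.

For $i\notin V_0$ we have $z_i=f/4$ exactly when $i$ is a leaf of $S$. So on pairs that avoid $V_0$, every finite weight is within $f/10$ of the distance in $S$, and every edge of $S$ has finite weight. Now modify the pairs that meet $V_0$: give the edges of $S$ their lengths and all others infinite weight. This changes at most $(D+\Delta)|V_0|$ weights.

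After the modification, each non-edge of $S$ is heavier than every edge on the path between its ends, because $f/4>2f/10$. So $S$ is the minimum weight spanning tree. Changing one weight replaces at most one edge of that tree. Hence $|E(S)\setminus E(\hat T)|\leq C\nu$.
\end{proof}

Applying Proposition~\ref{prop:tree} to the graph of Theorem~\ref{th:screen}, with $L=N^C$, proves our upper bound.

\begin{thm}\label{th:upper}
For every integer $N\geq2$ there is an estimator $\hat T$, which uses only the data and $N,\Delta,f,g,\ell$, with the following property. If (B1)--(B3) hold and
\[
n\;\geq\;C\big(N\log d+e^{2\ell}\log N\big),
\]
then for all $\delta\in(0,1]$
\[
\E\err(\hat T)\;\leq\;C\Big(F(\delta)+\frac1{N\delta}\Big).
\]
\end{thm}

Suppose that almost all vertices have visibility at least $\delta$, and that a fixed proportion have visibility of order $\delta$. By Theorems~\ref{th:lower} and~\ref{th:upper}, a small error then costs of order $\delta^{-1}\log d$ observations, apart from a term that does not grow with $d$.

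\begin{rem}\label{rem:exact}
Take $G$ complete and $L=d^2$ in Proposition~\ref{prop:tree}. Since $d\err(\hat T)$ is an integer, $Ce^{2\ell}\log d$ observations give $\hat T\in[T^*]$ with probability at least $1-C/d$.
\end{rem}

\section{The role of the shape}\label{sec:shape}

In this section all edges of $T^*$ have correlation $\tau\in(0,1)$, all $\theta_i=e^{-\ell/2}$ with $\ell\geq1$, and $\Delta=b+1$ with $b\geq2$. Equal edge lengths and equal noise are also the setting of the simulations in \cite{CGZ}. For $\eps\in(0,1)$, let $n_\eps$ be the least sample size for which some estimator has $\E\err(\hat T)\leq\eps$ under every labelling of $T^*$. Constants, including those implicit in $\asymp$, now depend on $b,\tau,\eps$.

\subsection{A phase transition at $b\tau^4=1$}

Define
\[
\psi(\ell)\;=\;\begin{cases}
e^{2\ell}&\text{if }b\tau^4<1,\\
e^{2\ell}/\ell&\text{if }b\tau^4=1,\\
e^{\gamma\ell},\quad\gamma=\log b/\log(b\tau^2),&\text{if }b\tau^4>1.
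\end{cases}
\]

\begin{thm}\label{th:phase}
Let $d\geq C$.
\begin{enumerate}
\item[(i)] For every tree, $c\,\psi(\ell)\log d\leq n_\eps\leq Ce^{2\ell}\log d$.
\item[(ii)] For the chain, $n_\eps\geq ce^{2\ell}\log d$.
\item[(iii)] For the complete $b$-ary tree of height at least $C\ell$,
\[
n_\eps\;\leq\; C\big(\psi(\ell)\log d+\ell e^{2\ell}\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
The upper bound in (i) is Remark~\ref{rem:exact}. Proposition~\ref{prop:locate} with $A=V$, used as in the proof of Theorem~\ref{th:lower}, gives $n_\eps\geq c\log d/\bar\pi$, where $\bar\pi=d^{-1}\sum_v\pi_v$. So (ii) follows from Example~\ref{ex:chain}, and for (i) we need $\bar\pi\leq C/\psi(\ell)$.

Put $p=\tau^2$ and $q=e^{-\ell}$. If $bp^2\geq1$, then $bp>1$, and we set $k_*=\lfloor\ell/\log(bp)\rfloor$. In that case
\begin{equation}\label{eq:kstar}
q(bp)^{k_*}\asymp1,\qquad q^2\sum_{k=0}^{k_*}(bp^2)^k\asymp1/\psi(\ell).
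\end{equation}

Call $v$ \emph{marked} if the edge $vv^e$ is open. Then $d\bar\pi$ is the expected number of marked vertices whose open cluster contains another marked vertex. Root $T^*$ at a leaf, so that each vertex has at most $b$ children. In a cluster with two or more marked vertices, at least half of them have a marked companion that is no deeper than themselves. Such a companion is reached by going up $k\geq1$ edges and then down at most $k$ other edges. Therefore
\[
\bar\pi\;\leq\;2q\sum_{k\geq1}p^k\min\Big\{1,\;q\sum_{j=0}^k(bp)^j\Big\}.
\]
If $bp^2<1$, exchanging the sums bounds this by $Cq^2$. Otherwise we split the sum at $k_*$ and use \eqref{eq:kstar}; the tail contributes at most $Cqp^{k_*}\leq Cq^2(bp^2)^{k_*}$. This proves (i).

For (iii) we use the usual root, and first show that a leaf $v$ has $\pi_v\geq c/\psi(\ell)$. Every vertex has visibility at least $pq^2$, which settles the case $bp^2<1$. Otherwise let $a_k$ be the probability that a vertex of height $k$ is joined to a marked vertex of its own subtree. A union bound gives $a_k\leq Cq(bp)^k$. Let $J$ count the marked leaves of that subtree that are joined to its root. For $k\leq k_*$,
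\[
\E J=q(bp)^k\leq1,\qquad\E J^2\leq\E J+(\E J)^2\sum_{j\geq0}(bp)^{-j}\leq C\,\E J .
\]
Hence $a_k\geq(\E J)^2/\E J^2\geq cq(bp)^k$.

For $0\leq k\leq k_*$, let $w_k$ be a sibling of the ancestor of $v$ at height $k$. Let $A_k$ be the event that $v$ is joined to a marked vertex in the subtree of $w_k$. Then $\P(A_k)=p^{k+2}a_k$, and $\P(A_j\cap A_k)=pa_j\P(A_k)$ for $j<k$. Since $\sum_{j\leq k_*}a_j\leq C$, the second moment inequality applied to $\sum_k\mathbf 1_{A_k}$ gives
\[
\pi_v\;\geq\; q\,\P\Big(\bigcup_kA_k\Big)\;\geq\; cq\sum_{k=0}^{k_*}\P(A_k)\;\geq\; c/\psi(\ell).
\]

Next we compare adjacent vertices $u,w$. Let $P_u$ be the probability that the cluster of $u$ contains a marked vertex. Then $P_u\geq pP_w$, $\pi_w\leq qP_w$ and $qP_u\leq q^2+\pi_u\leq2\pi_u/p$. So $\pi_u\geq\frac12p^2\pi_w$. At most $b^{-j}d$ vertices have height $j$ or more, and so $F(\delta)\leq b^{-j}$ for $\delta=c(p^2/2)^j/\psi(\ell)$. Fix $j$ large in terms of $\eps$, and apply Theorem~\ref{th:upper} with $N$ a large multiple of $1/\delta$. Then $\log N\leq C\ell$, and (iii) follows.
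\end{proof}

Thus for complete trees $n_\eps\asymp\psi(\ell)\log d$ as soon as $\log d\geq C\ell e^{2\ell}/\psi(\ell)$. As $\tau$ increases from $b^{-1/4}$ to $1$, the exponent $\gamma$ takes every value between $2$ and $1$.

\begin{rem}
For complete trees and small $\eps$, the same bounds hold for the normalized Robinson--Foulds distance used in \cite{CGZ}. That distance compares the splits of $V$ cut out by inner edges, of which the true tree has order $d$. If $\err(\hat T)=\eps'$ is attained at $S$, then at most $4\eps'd$ vertices touch an edge in which $S$ and $\hat T$ differ. A full subtree of $S$ that avoids these vertices is also cut off by an edge of $\hat T$. So for every $j$, at most $(4j\eps'+b^{-j})d$ splits are lost, and equally many are gained. Conversely, join two labels if they lie in a side of size $b+1$ of some split of $\hat T$. This graph has $O(d)$ edges and locates every leaf whose family is recovered as a split, so Proposition~\ref{prop:locate} applies.
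\end{rem}

\subsection{Recovering $[T^*]$ exactly}

We end by showing that exact recovery does not see the transition, and that the additive term in Theorem~\ref{th:phase}(iii) is needed, up to the factor $\ell$.

\begin{prop}\label{prop:exact}
Let $T^*$ be a complete $b$-ary tree with $d\geq C$. For every $\tau$, recovering $[T^*]$ with probability at least $\frac12$ under every labelling requires $n\geq ce^{2\ell}\log d$. Moreover, $n_\eps\geq ce^{2\ell}$ if $\eps$ is small enough in terms of $b$.
\end{prop}

\begin{proof}
There are $k\geq d/(2b^2)$ full subtrees of height two. In each of them choose two leaves from different families. For $\omega\in\{0,1\}^k$, exchange the labels of the pairs indicated by $\omega$, and let $T_\omega$ and $P_\omega$ be the resulting tree and law of $Y$.

Suppose $\omega$ and $\omega'$ differ only in the subtree with root $o$. We claim that $\KL(P_\omega\|P_{\omega'})\leq Ce^{-2\ell}$. Given $X_o$, the observations outside this subtree are independent of those inside, and they have the same law in both models. The boundedly many observations inside have the same conditional means in both models. Write $\theta=e^{-\ell/2}$. In model (G), their conditional covariance matrices differ by $O(\theta^2)$ and have eigenvalues at least $1-\theta^2$. In model (I), their conditional probabilities are
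\[
\E\Big[\prod_i\tfrac12(1+\theta y_iX_i)\,\Big|\,X_o\Big].
\]
These are bounded below and agree to first order in $\theta$, so they too differ by $O(\theta^2)$. In both cases the conditional divergence is $O(\theta^4)$, which proves the claim.

Any trees in $[T_\omega]$ and $[T_{\omega'}]$ differ in at least one edge for each coordinate in which $\omega$ and $\omega'$ differ. Indeed, an exchanged leaf has a neighbour among the other members of its family in the first tree, and none of these is its neighbour in the second. The first statement now follows from Fano's inequality applied to the $k$ unit vectors, and the second from Assouad's lemma applied to the whole cube; see \cite{Tsy} for both.
\end{proof}

Our estimator solves a linear program with $d^{O(N)}$ variables. This is polynomial in $d$ at each fixed noise level, but the degree grows with the noise. The search over tiles resembles sparse principal component analysis, where efficient methods appear to need more data than exhaustive ones \cite{BR}. We do not know whether the exponent $\gamma$ can be attained in time polynomial in both $d$ and $e^\ell$. Unbounded degrees, external fields and larger alphabets are not covered by our results.

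\end{document}
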